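# A NOTE ON THE APPROXIMATION OF STEINER TRIPLE COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Avis has shown that certain set covering problems arising from Steiner triple systems cannot be solved efficiently by branch and bound. In this note, we ask how closely the covering problem of an arbitrary Steiner triple system can be approximated. The main result is a polynomial time algorithm with ratio $3/2+\varepsilon$, for each fixed $\varepsilon>0$. A constant ratio below $3/2$ is attainable if and only if one below 3 is attainable for all families of triples, which is NP-hard under the Unique Games Conjecture. For the branch and bound algorithms of Avis, the same threshold holds unconditionally: ratio $3/2$ can be certified with $2^{n^{1/2+o(1)}}$ partial solutions on every system of order $n$, while any smaller fixed ratio requires $2^{\Omega(n)}$ on some systems.

*Key words:* Set-covering Problem, Steiner Triple Systems, Approximation Algorithms, Branch and Bound, Lower Bounds.

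## 1. Introduction

Fulkerson et al. [12] proposed the covering problems of Steiner triple systems as test cases for integer programming, and they have served as such ever since (e.g., Ostrowski et al. [19]). Avis [3] proved that on one family of these problems, with $n=3^k\ge27$ variables, branch and bound with linear programming bounds and dominance creates at least $2^{\sqrt{2n/3}}$ partial solutions.

His proof rests on a fractional solution in which every free variable equals $1/2$. The optimum for his family is now known to be $n-o(n)$, so the obstacle that he found is a gap of a factor 2. This is also the ratio that comes for free, since every cover of a Steiner triple system has at least $(n-1)/2$ points. It is natural to ask whether the factor 2 can be beaten, and by how much. We know of no earlier treatment of this question.

We show that the critical ratio is $3/2$. Every larger constant is achieved by a deterministic polynomial time algorithm (Theorem 1). Achieving a smaller constant is equivalent to beating the ratio 3 for arbitrary families of triples (Theorem 2). For the algorithms of Avis, the worst case number of partial solutions needed to certify a fixed ratio $\rho$ is as follows (Theorems 3 and 4). The upper bounds hold for all orders and the lower bounds for infinitely many.

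| Ratio | Partial solutions |
|---|---|
| $\rho\ge2$ | at most $n$ |
| $3/2<\rho<2$ | $2^{\Theta(\sqrt n\log n)}$ |
| $\rho=3/2$ | $2^{n^{1/2+o(1)}}$ |
| $1\le\rho<3/2$ | $2^{\Theta(n)}$ |

Thus for $3/2<\rho<2$ these algorithms need super-polynomial time for a task that can be done in polynomial time.

For arbitrary families of triples, ratios below 2 are NP-hard by Dinur et al. [9], a bound recently raised to $1+\sqrt2$ by Karthik and Minzer [16]. Khot and Regev [17] show that ratios below 3 are NP-hard under the Unique Games Conjecture. Guruswami and Sandeep [14] show that the factor 3 persists when each pair of points lies in *at most* one triple. The improved ratios of Cardinal et al. [6] concern families with nearly $n^3$ triples, whereas a Steiner system has fewer than $n^2/6$. Exponential lower bounds for branch and bound on other covering problems are given by Dey et al. [8].

Our upper bounds use *containers*, in the sense of Kleitman and Winston [18], Balogh et al. [4] and Saxton and Thomason [20]; see Zamir [21] for algorithmic applications. That method yields $2^{O(\sqrt n\log n)}$ containers here. The main step below is to get by with polynomially many, by allowing a small error.

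## 2. The problems

A *triple system* $H$ is a family of three-element subsets of a finite set of points. We identify it with its incidence matrix, write $|x|$ for the sum of the coordinates of $x$, and consider

$$w(H)=\min\{|x|:\ Hx\ge\mathbf 1,\ x\text{ a zero–one vector}\}.\tag{1}$$

The feasible solutions, regarded as sets of points, are *covers*. Their complements contain no triple and are called *independent*. The largest size of an independent set is $\alpha(H)$.

An algorithm has *ratio* $\rho$ if it always finds a cover of size at most $\rho w(H)$. Ratio 3 is obtained by *rounding*: solve the linear programming relaxation and take the points with $x_p\ge1/3$.

In a *Steiner triple system* $A$ of order $n\ge3$, any two of the $n$ points lie in exactly one triple. We write $p\circ q$ for the third point of the triple through $p$ and $q$, and put $p\circ p=p$. The system $A_n$ of [3], where $n=3^k$, has point set $\mathbb F_3^k$. Its triples are the *lines*, that is, the sets of three distinct points with sum zero.

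We will also use a standard doubling construction. Let $S$ be a Steiner triple system of order $v$ and let $H$ be any subfamily of its triples, on the same points. The system $D(S,H)$ has a point $\infty$ and two points $(p,0),(p,1)$ for each point $p$ of $S$. Its triples are:

(i) $\{\infty,(p,0),(p,1)\}$, for each $p$;

(ii) $\{(p,a),(q,b),(r,c)\}$, where $\{p,q,r\}\in H$ and $a+b+c$ is even;

(iii) $\{(p,a),(q,b),(r,c)\}$, where $\{p,q,r\}\in S\setminus H$ and $a+b+c$ is odd.

Two points determine the third in each case, so $D(S,H)$ is a Steiner triple system of order $2v+1$.

The following properties will be needed.

(P1) In a Steiner triple system each point lies in $(n-1)/2$ triples, which are otherwise disjoint. Hence $(n-1)/2\le w(A)\le n-1$. Adding the constraints shows that every fractional cover has value at least $n/3$.

(P2) $\alpha(A_n)\le3n^{0.923}$. This is the cap set theorem of Ellenberg and Gijswijt [10].

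(P3) In $D(S,H)$, the points $(p,0)$ induce a copy of $H$ and the points $(p,1)$ induce a copy of $S\setminus H$. Hence

$$\alpha(H)\le\alpha(D(S,H))\le\alpha(H)+\alpha(S\setminus H)+1.$$

## 3. Recursive algorithms

We take the model that Avis [3] adapted from Chvátal, and add a tolerance $\rho\ge1$ to its bounding step. A *partial vector* $x_J$ assigns zero or one to each point of a set $J$. We call these points its *zeros* and *ones*, and call the other points *free*. Let $U(x_J)$ be the set of *uncovered* triples, those that contain no one. Let $\bar w(x_J)$ be the least value of a fractional cover extending $x_J$.

A *recursive algorithm* keeps a cover $x^*$, initially arbitrary, and a list of partial vectors, initially containing just the empty one. It applies the following steps in any order.

(1) (Branching and augmenting). Choose $x_J$ on the list and a free point. Replace $x_J$ by the two vectors in which that point is set to one and to zero. In the second, also set to one every free point that forms a triple with two zeros.

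(2) (Bounding). Delete $x_J$ if $\rho\bar w(x_J)\ge|x^*|$.

(3) (Dominating). Delete $x_J$ if the list contains another vector $y_J$, with the same $J$, such that $|y_J|\le|x_J|$ and $U(y_J)\subseteq U(x_J)$.

(4) (Improving). If a vector on the list has no free points and is a smaller cover than $x^*$, remove it and make it the new $x^*$.

Once the list is empty, the algorithm has certified that $|x^*|\le\rho w(A)$. Let $N_\rho(A)$ be the least number of partial vectors created in a run that empties the list. The case $\rho=1$ is the one studied in [3], and always $N_\rho(A)<2^{n+1}$.

Two observations from [3] will be used.

(R1) Every uncovered triple of a vector on the list has at least two free points.

(R2) If $x_J$ is dominated, then $|J|\ge(n-1)/2$.

The first is ensured by augmenting. For the second, distinct entries of the list are distinct vectors, so some point is a one of $x_J$ and a zero of $y_J$. All triples through this point must be covered by $y_J$, and (P1) applies.

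## 4. The main result

**Theorem 1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm with ratio $3/2+\varepsilon$ on Steiner triple systems. More generally, a polynomial time algorithm with ratio $r$, $1\le r\le3$, on all triple systems yields one with ratio $2r/(r+1)+\varepsilon$ on Steiner triple systems.*

The proof depends on the following lemma.

**Lemma 1.** *Fix $0<\eta<1$. Given a Steiner triple system of sufficiently large order $n$, one can construct in polynomial time a family $\mathcal F$ of sets, each with at most $(1/2+\eta)n$ points, such that every independent set $I$ satisfies $|I\setminus F|\le\eta n$ for some $F\in\mathcal F$.*

The idea is that $I$ is independent in a dense graph, whose edges are the pairs with third point in $I$. We do not know this graph, but its spectral structure is nearly determined by $O(\log n)$ points of $I$.

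Several ingredients are borrowed. Sampling permutation matrices goes back to Alon and Roichman [1], and related matrix estimates bound the complexity of progression counts in Briët and Gopi [5]. Guessing a solution on a sample is the method of Arora et al. [2]. The partition below is a weak regularity partition in the sense of Frieze and Kannan [11].

We also need the matrix expander Chernoff bound of Garg et al. [13, Theorem 4.1]. Consider a regular graph whose transition matrix has all nontrivial eigenvalues at most $\lambda$ in modulus. Let $f$ assign to its vertices symmetric $n\times n$ matrices of spectral norm at most 1, with sum zero. For a random walk $u_1,\dots,u_\ell$ with uniform starting vertex, and $0<\gamma<1$,

$$\Pr\Big[\Big\|\frac1\ell\sum_j f(u_j)\Big\|\ge\gamma\Big]\le2n^2\exp\big(-\gamma^2(1-\lambda)\ell/80\big).\tag{2}$$

We apply this to the explicit 8-regular Margulis–Gabber–Galil graph on $\mathbb Z_n\times\mathbb Z_n$, for which $\lambda\le5\sqrt2/8$ (see [15, Section 8]).

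**Proof of Lemma 1.** We put $\emptyset$ in $\mathcal F$, so that only independent sets with $|I|\ge\eta n$ need be considered. Let $\chi$ be the indicator vector of such a set. Fix $\delta\le\eta^4/7$ with $1/\delta$ a positive integer. Put $h=\delta^{-2}$ and $\kappa=\delta^3$, and assume $n>h$.

For each point $t$, let $P_t$ be the permutation matrix of the involution $p\mapsto p\circ t$. Define the symmetric matrix

$$M=\frac1n\sum_{t\in I}P_t.$$

Its $(p,q)$ entry is $1/n$ if $p\circ q\in I$, and zero otherwise. The squares of its eigenvalues therefore sum to $|I|/n\le1$. Since $I$ is independent, only diagonal entries contribute to $\chi^TM\chi$, and so

$$\chi^TM\chi\le1.\tag{3}$$

Any set $F$ meets its image under a permutation in at least $2|F|-n$ points. Hence

$$\mathbf 1_F^TM\mathbf 1_F\ge\frac{|I|}{n}\,(2|F|-n).\tag{4}$$

*Sampling.* Label the points by $\mathbb Z_n$. To the vertex $(t,t')$ of the expander assign the matrix $(\chi_tP_t-M)/2$. By (2), for a suitable $\ell=O(\delta^{-2}\log n)$ not depending on $I$, some walk has first coordinates $t_1,\dots,t_\ell$ such that

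$$B=\frac1\ell\sum_{j:\,t_j\in I}P_{t_j}\quad\text{satisfies}\quad\|B-M\|\le\delta.$$

The algorithm tries every walk and every subset of $\{1,\dots,\ell\}$. There are at most $n^216^\ell$ choices, a polynomial number. It performs the remaining steps for each choice, and we analyse the choice that gives $B$.

*Partitioning.* Retain the $h$ eigenvalues $\lambda_i$ of $B$ of largest modulus, with orthonormal eigenvectors $g_i$, and put $B'=\sum_{i\le h}\lambda_ig_ig_i^T$. The $(h+1)$st singular value of $M$ is at most $\delta$, so that of $B$ is at most $2\delta$. Thus $\|M-B'\|\le3\delta$. We will use only

$$|\lambda_i|\le1,\qquad\|g_i\|\le1,\qquad\|M-B'\|\le4\delta,$$

so rational approximations computed in polynomial time suffice.

Define $s_i(p)$ by rounding $\sqrt n\,g_i(p)$ down to a multiple of $\kappa$ if $|\sqrt n\,g_i(p)|\le1/\kappa$, and put $s_i(p)=0$ otherwise. Then

$$\sum_p|\sqrt n\,g_i(p)-s_i(p)|\le\kappa n+\kappa\sum_p n\,g_i(p)^2\le2\kappa n.\tag{5}$$

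Partition the points into cells according to the value of $(s_1(p),\dots,s_h(p))$. The number of cells is bounded in terms of $\eta$. Put in $\mathcal F$ every union of cells that has at most $(1/2+\eta)n$ points.

*Verification.* Let $\psi$ be obtained from $\chi$ by averaging over each cell. The vector $\psi-\chi$ has entries in $[-1,1]$ and is orthogonal to every $s_i$. So (5) gives $|g_i\cdot(\psi-\chi)|\le2\kappa\sqrt n$. Also $|g_i\cdot(\psi+\chi)|\le2\sqrt n$, whence

$$|\psi^TB'\psi-\chi^TB'\chi|\le4h\kappa n=4\delta n.$$

Replacing $B'$ by $M$ changes each of these quadratic forms by at most $4\delta n$. By (3),

$$\psi^TM\psi\le1+12\delta n\le13\delta n.$$

Let $F=\{p:\psi_p\ge\eta\}$. This is a union of cells, and $|I\setminus F|=\sum_{p\notin F}\psi_p\le\eta n$. Since $M$ has nonnegative entries, $\eta^2\,\mathbf 1_F^TM\mathbf 1_F\le\psi^TM\psi$. Now (4) gives

$$2|F|-n\le13\delta n/\eta^3\le2\eta n,$$

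and so $F\in\mathcal F$. ∎

**Proof of Theorem 1.** We may assume $\varepsilon<1$. Systems of bounded order are solved by enumeration. For the others, apply Lemma 1 with $\eta=\varepsilon/15$. For each $F\in\mathcal F$, cover the triples contained in $F$ by the algorithm of ratio $r$, and add all points outside $F$. Output the smallest of these covers, and let $s$ be its size.

Let $I$ be the complement of an optimal cover, and choose $F\in\mathcal F$ with $|I\setminus F|\le\eta n$. The set $F\setminus I$ covers the triples contained in $F$. Therefore

$$s\le n-|F|+r(|F|-|I|+\eta n)\le r\,w(A)-\tfrac12(r-1)n+5\eta n.$$

Since $s\le n\le3w(A)$, it follows that $\frac12(r+1)s\le(r+15\eta)w(A)$. This proves the second assertion. The first is the case $r=3$. ∎

The degree of the polynomial grows rapidly as $\varepsilon$ decreases, and no practical value is claimed for the algorithm.

## 5. A converse

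**Theorem 2.** *A polynomial time algorithm with a constant ratio below $3/2$ exists for Steiner triple systems if and only if one with a constant ratio below $3$ exists for all triple systems.*

We begin by placing an arbitrary covering problem on one half of a Steiner triple system.

**Lemma 2.** *Fix $\varepsilon>0$. From a triple system $H$ on $m$ points one can construct in polynomial time a Steiner triple system $A$, of order $2v+1$, such that*

(a) $w(A)\le(1+w(H)/m+\varepsilon)v$;

(b) *any cover of $A$ of size $s$ can be converted in polynomial time into a cover of $H$ of size at most $(s/v-1+\varepsilon)m$.*

**Proof.** Assume $\varepsilon<1$ and put $\gamma=\varepsilon/4$. The *density* of a set is its size divided by the number of points of the system.

Let $N=3^k$ be the least power of 3 with $m\le\gamma N$ and $\alpha(A_N)\le\gamma N$. Replace each point of $H$ by $\lfloor N/m\rfloor$ copies, and each triple by all triples formed from one copy of each of its points. Add fewer than $m$ isolated points, to obtain a system $G$ on $\mathbb F_3^k$. An independent set of $H$ gives one of $G$ by taking all copies. An independent set of $G$ gives one of $H$ by taking the points with a copy in it. In either direction the density falls by at most $\gamma$.

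Let $|G|$ be the number of triples of $G$. Let $Q\ge3$ be the least power of 3 with $Q\ge|G|$ and $|G|\,\alpha(A_Q)\le\gamma Q$. By (P2), both $N$ and $Q$ are polynomially bounded. Put $Z=\mathbb F_Q^2$, and assign distinct one-dimensional $\mathbb F_Q$-subspaces $Z_g$ to the triples $g\in G$. Any two of these subspaces meet only in zero.

Now regard $Z$ as a space over $\mathbb F_3$. If a line $L$ of $Z$ lies in a coset of $Z_g$, let $\sigma(L)\in\mathbb F_3^k$ be the sum of the three points of $g$. For all other lines put $\sigma(L)=0$. Define $S$ on the $v=NQ^2$ points of $\mathbb F_3^k\times Z$ by placing a copy of $A_N$ on each fibre $\mathbb F_3^k\times\{z\}$, and adding the triples

$$\{(a,z),(a',z'),(a'',z'')\},\qquad L=\{z,z',z''\}\text{ a line},\quad a+a'+a''=\sigma(L).\tag{6}$$

Two points in different fibres lie in exactly one triple (6), so $S$ is a Steiner triple system. Let $G^*$ consist of the triples (6) for which $L$ lies in a coset of some $Z_g$ and $\{a,a',a''\}=g$. We take $A=D(S,G^*)$.

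If $I$ is independent in $G$, then $I\times Z$ is independent in $G^*$. By (P3), $\alpha(A)\ge(\alpha(H)/m-\gamma)v$. Since $\gamma v\ge1$, this proves (a).

For (b), let $I$ be the complement of the given cover. The copies of $A_N$ show that $\alpha(S\setminus G^*)\le\gamma v$. Hence $I^*=\{p:(p,0)\in I\}$ is an independent set of $G^*$ with $|I^*|\ge|I|-2\gamma v$. Put $I_z=\{a:(a,z)\in I^*\}$.

For each $g\in G$, the set $\{z:g\subseteq I_z\}$ contains no line in any of the $Q$ cosets of $Z_g$. It therefore has at most $Q\alpha(A_Q)$ elements. So $I_z$ is independent in $G$ for all but $\gamma Q^2$ values of $z$, and the largest of these independent sets has density at least $|I|/v-3\gamma$. It gives an independent set of $H$ of density at least $|I|/v-4\gamma$, whose complement satisfies (b). ∎

**Proof of Theorem 2.** One direction is contained in Theorem 1. For the other, suppose that ratio $\rho<3/2$ is attained on Steiner triple systems. By Lemma 2, for any triple system $H$ on $m$ points we can find a cover of size at most

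$$\rho\,w(H)+(\rho-1+3\varepsilon)m.\tag{7}$$

As $4\rho-3<3$, we may fix $0<\varepsilon<1/6$ so small that

$$r=\rho+\frac{\rho-1+3\varepsilon}{1/3-2\varepsilon}<3.$$

Let $x$ be an optimal fractional cover of $H$, and put $P=\{p:x_p\ge1/3+\varepsilon\}$. Rounding $x$ gives a cover of size at most $3w(H)-3\varepsilon|P|$.

For a second cover, let $H'$ consist of the triples disjoint from $P$, on the $m'$ points that they contain. Each of these points has $x_p>1/3-2\varepsilon$, so $m'\le w(H)/(1/3-2\varepsilon)$. Applying (7) to $H'$ and adding $P$ gives a cover of $H$ of size at most $r\,w(H)+|P|$. The smaller of the two covers has size at most

$$\frac{3+3\varepsilon r}{1+3\varepsilon}\,w(H),$$

and this ratio is below 3. ∎

**Corollary.** *Approximating (1) on Steiner triple systems within a constant ratio below $4/3$ is NP-hard. Under the Unique Games Conjecture, the same holds for every constant ratio below $3/2$.*

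**Proof.** Dinur et al. [9] show that, for every $\varepsilon>0$, it is NP-hard to distinguish triple systems with $w(H)\le(1/2+\varepsilon)m$ from those with $w(H)\ge(1-\varepsilon)m$. For $\rho<4/3$ and small $\varepsilon$, (7) distinguishes them. The second assertion follows from Theorem 2 and the result of Khot and Regev [17] quoted in Section 1. (The weights in both papers are removed by duplicating points.) ∎

## 6. Bounds for recursive algorithms

The results of this section need no complexity assumption. Implied constants may depend on $\rho$.

**Theorem 3.** *For every Steiner triple system $A$ of order $n$,*

$$N_2(A)\le n,\qquad N_{3/2}(A)\le2^{O(\sqrt n\,\log^{3/2}n)},\qquad N_\rho(A)\le2^{O(\sqrt n\log n)}\quad(\rho>3/2).$$

*For every fixed $1\le\rho<2$ and large $n=3^k$, we have $N_\rho(A_n)\ge2^{\Omega(\sqrt n\log n)}$.*

**Proof.** For $\rho=2$, start from a cover of size $n-1$. Branch until each vector has a zero or has $(n-1)/2$ ones. This creates $n$ vectors, and by (P1) all those left on the list can be bounded.

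For $3/2\le\rho<2$ we use the maximum degree rule of Kleitman and Winston [18]. Put $\tau=(\rho-3/2)n/3$, and call $t=(n-1)/2-|x_J|$ the *deficiency* of $x_J$. Branch on every vector with $t>\tau$, choosing a free point that lies in the greatest number of uncovered triples containing a zero.

Suppose that there are $z$ zeros. By (P1), each lies in at least $t$ uncovered triples, and by (R1) the other two points of such a triple are free. The chosen point therefore lies in at least $2zt/n$ of these triples. Setting it to zero forces that many distinct points to one, and reduces the deficiency to at most $t(1-2z/n)$. The deficiency never increases. By induction, a vector with $z$ zeros has

$$t\le n\exp(-z(z-1)/n).$$

If $\rho>3/2$, we thus branch only when $z=O(\sqrt n)$. If $\rho=3/2$, we branch only when $t\ge1$, and so $z=O(\sqrt{n\log n})$. A vector is determined by its depth, which is at most $n$, and by the positions of the zero branches on its path. This gives the stated numbers of vectors.

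It remains to bound the vectors left on the list. For each of them, rounding the relaxation gives a cover of size at most

$$3\bar w(x_J)-2|x_J|\le3\bar w(x_J)-(n-1)+2\tau.$$

Take as the initial $x^*$ the smallest among these covers and a cover of size $n-1$. Then $2|x^*|\le3\bar w(x_J)+2\tau$ for each remaining vector. Since $\bar w(x_J)\ge n/3$, this gives $|x^*|\le\rho\bar w(x_J)$.

For the lower bound we refine the argument of Avis. Choose $0<\eta<1/3$ with $\rho(1+\eta)<2$, and put $L=\lfloor\eta n/2\rfloor$ and $z=\lfloor\sqrt{\eta n}\rfloor$. A vector of depth at most $L$ with at most $z$ zeros has $|J|\le L+\binom z2\le\eta n$. It is not dominated, by (R2). Giving the value $1/2$ to the free points shows that $\bar w(x_J)\le(1+\eta)n/2$. By (P2), the vector is not bounded when $n$ is large. So the algorithm must branch on every such vector, and it creates at least $\binom Lz=2^{\Omega(\sqrt n\log n)}$ of them. ∎

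**Theorem 4.** *Let $1\le\rho<3/2$. For every sufficiently large $k$ there is a Steiner triple system $A$ of order $n=2\cdot3^k+1$ with $N_\rho(A)\ge2^{\Omega(n)}$.*

We will take $A=D(A_v,H)$, where $v=3^k$ and $H$ is a sparse random set of lines. The use of sparse random instances follows Chvátal [7].

**Lemma 3.** *Let $0<\eta<1$, let $c$ be sufficiently large in terms of $\eta$, and put $\mu=1/(3c^2)$. For all large $v=3^k$ there is a subfamily $H$ of $A_v$ such that*

(H1) $\alpha(H)\le\eta v$ *and* $\alpha(A_v\setminus H)\le\eta v$;

(H2) *every set $K$ of at most $\mu v$ points meets at most $\eta v$ triples of $H$, and meets at most $2|K|$ of them in two or more points;*

(H3) *at most $2e^{-c/20}v$ points lie in fewer than $c/5$ triples of $H$.*

**Proof.** Put each line in $H$ independently with probability $c/v$.

By (P2), choose $Q=3^d$ with $\alpha(A_Q)\le\eta Q/2$. Let $|K|\ge\eta v$. For each $d$-dimensional affine subspace $E$, the set $K\cap E$ contains at least $|K\cap E|-\eta Q/2$ lines. Averaging over $E$, we find that $K$ contains a fraction at least $3\eta/Q$ of all lines. So it contains at least $\beta v^2$ lines, where $\beta=\eta/(4Q)$. The probability that some such $K$ contains no triple of $H$ is at most $2^ve^{-\beta cv}=o(1)$. Also $|H|<\beta v^2$ with probability $1-o(1)$. Together these give (H1).

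A binomial variable with mean at most $a$ is at least $b$ with probability at most $(ea/b)^b$. A set of at most $\mu v$ points meets on average at most $v/(6c)$ triples of $H$. So the first part of (H2) fails with probability at most $2^v(e/(6c\eta))^{\eta v}=o(1)$. A set of $j$ points meets at most $j^2/2$ lines in two or more points. So the second part fails with probability at most

$$\sum_{1\le j\le\mu v}\Big(\frac{ev}j\Big)^j\Big(\frac{ejc}{4v}\Big)^{2j}=\sum_{1\le j\le\mu v}\Big(\frac{e^3c^2j}{16v}\Big)^j.$$

This is $o(1)$, since the $j$th term is at most $2^{-j}$ and tends to zero for fixed $j$.

Finally, each degree is binomial with mean at least $2c/5$. By Chernoff's bound it is below $c/5$ with probability at most $e^{-c/20}$. By Markov's inequality, (H3) holds with probability at least $1/2$. ∎

**Proof of Theorem 4.** Choose $0<\eta<1/10$ with

$$\rho(4/3+2\eta)<2-2\eta.\tag{8}$$

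Take $c$ in Lemma 3 so large that $\mu\le\eta$ and $90/c+24c^2e^{-c/20}\le1/200$. Let $A=D(A_v,H)$. Let $T$ be the set of points $(p,0)$, and regard $H$ as a system on $T$. By (P3) and (H1), $w(A)\ge(2-2\eta)v$. Put $q=\lfloor\mu v/3\rfloor$, so that $q\ge v/(12c^2)$ for large $v$.

Dominance cannot be excluded here, so we follow it. Fix a run that empties the list. For each string of $q$ bits, define a walk from the empty vector as follows.

- If the current vector is deleted by dominance, move to the vector that dominates it.
- If the algorithm branches on a point outside $T$, set that point to one.
- If it branches on a point of $T$, give that point the value of the next bit.

The walk stops when all bits are used. Let $X\subseteq T$ be the set of points at which it has so far taken the zero branch. For the current vector $x_J$, put $K=J\cap T$.

Along the walk, $J$ never shrinks and $U(x_J)$ never grows. A point of $J\setminus X$ was a one when it entered $J$. Therefore

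$$\text{every triple through a point of }J\setminus X\text{ is covered}.\tag{9}$$

In particular, a point of $T$ fixed by augmenting forms a triple of $H$ with two points of $X$. Since $|X|\le q$, (H2) allows at most $2q$ such points. Thus $|K|\le3q\le\mu v$ throughout.

*The walk uses all its bits.* Give the value 1 to the free points outside $T$. Give the value $1/2$ to the free points of $T$ that lie in a triple of $H$ meeting $X$, and $1/3$ to the remaining free points. By (9), all fixed points of an uncovered triple belong to $X$. Together with (R1), this shows that we have a fractional cover. By (H2),

$$\bar w(x_J)\le(v+1)+|K|+\tfrac13v+\tfrac16\cdot2\eta v\le(4/3+2\eta)v.$$

By (8), the current vector is not bounded. It has free points, so Step 4 does not apply either. Each move leads to a vector that leaves the list at a later time. Hence the walk is finite, and it ends only when its bits run out.

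*Few walks end at the same vector.* Let $Y$ be the set of zeros of the final vector. By (9), every triple through a point of $Y\setminus X$ contains another point of $J$.

No point $(p,1)$ has this property. Indeed, by (H2) it lies in at least $(v-1)/2-\eta v>|K|$ triples whose other two points are in $T$, and these pairs are disjoint. If a point of $Y\setminus X$ lies in $T$, then all its triples in $H$ meet $K$ at least twice. There are at most $6q$ such triples, so at most $90q/c$ such points have degree at least $c/5$. Allowing for $\infty$ and the points in (H3), we obtain

$$|Y\setminus X|\le1+90q/c+2e^{-c/20}v\le q/100$$

for large $v$.

A move by dominance does not decrease the number of zeros. Thus $|Y|\ge|X|$, and so $|X\setminus Y|\le q/100$ as well. The final vector determines $K$ and $Y$, and $X$ is a subset of $K$ that differs from $Y\cap K$ in at most $q/50$ points. The number of possible sets $X$ is therefore at most

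$$\sum_{i\le q/50}\binom{3q}{i}\le(150e)^{q/50}\le2^{q/2}.$$

The set $X$ determines the string, because the walk can be retraced by taking the zero branch exactly at the points of $X$. Hence the $2^q$ walks end in at least $2^{q/2}=2^{\Omega(n)}$ different partial vectors. ∎
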